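# On the Lanczos Phenomenon and Its Limiting Accuracy

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We study the Lanczos process without reorthogonalization for a symmetric matrix of norm at most one, in Paige's error model with small local errors of size $\varepsilon$. The whole computation, however long, is shown to be the exact process for a single measure, which is within $O(\varepsilon^{2/3})$ of the spectral measure of the data in the bounded Lipschitz metric. Every eigenvalue with a component $\varphi>0$ in the initial vector is eventually, and then permanently, approximated to within $O(\varepsilon^{2/3}/\varphi)$. No separation of the eigenvalues is assumed. If the errors are unbiased, as in stochastic rounding, then with high probability $\varepsilon^{2/3}$ can be replaced by $\varepsilon$ times a logarithmic factor. For general errors admitted by the model the exponent $2/3$ is sharp, already for matrices of order $O(\log^3(1/\varepsilon))$.

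## 1. INTRODUCTION

Let $A$ be a real symmetric matrix of order $N$ with spectrum $\Lambda$, scaled so that $\|A\|\le1$. The quantities computed by the Lanczos process satisfy

$$Av^j=\beta_{j-1}v^{j-1}+\alpha_jv^j+\beta_jv^{j+1}+f^j,\qquad v^0=0,\quad j=1,2,\dots, \tag{1.1}$$

where $f^j$ collects the rounding errors of step $j$. The Ritz values at step $k$ are the eigenvalues of the tridiagonal matrix $T_k$ with diagonal $\alpha_1,\dots,\alpha_k$ and off-diagonal $\beta_1,\dots,\beta_{k-1}$.

The vectors $v^j$ soon lose orthogonality. Nevertheless, every distinct eigenvalue of $A$ seems to appear among the Ritz values if one waits long enough. Cullum and Willoughby [4] called this the *Lanczos phenomenon*.

Building on Paige's analysis [11, 12], Greenbaum [6] showed that the first $J$ steps are exact steps for a larger matrix $\bar A_J$ whose eigenvalues lie near $\Lambda$. Strakoš [15, Theorem 4.2] proved that each eigenvalue of $A$ with a nonnegligible component in $v^1$ lies near an eigenvalue of $\bar A_J$. His paper closes with Greenbaum's warning that this does not prove the phenomenon. The matrix $\bar A_J$ changes with $J$, and the exact process for it need not find that eigenvalue within $J$ steps.

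Several positive results have been obtained since. Druskin and Knizhnerman [5] and Knizhnerman [7] proved forms of the phenomenon, with the strongest conclusions for well separated eigenvalues. Knizhnerman [8] proved the stability of the associated quadrature. Paige [13] used an augmented process to study the eigensystem made available by the computation. Recently Chen [2] derived a model of Greenbaum's type with a backward error linear in $\varepsilon$.

The rounding terms in these analyses grow with the step number $k$. Without a gap assumption, resolving a distance $d$ may take about $1/d$ steps. Thus even a backward error as small as $k\varepsilon$ gives only the accuracy $\min_k(1/k+k\varepsilon)\approx\varepsilon^{1/2}$.

Our aim is to remove the dependence on $k$. We replace the family $\bar A_J$ by one measure, valid for all steps, and locate its mass. This proves the phenomenon without a gap assumption, and to nearly working accuracy when the errors are unbiased. It also leads to the sharp worst case accuracy $\varepsilon^{2/3}$. The example showing sharpness has geometrically graded eigenvalues, like the test matrices of [15]. It concerns the errors admitted by the model; we do not assert that a particular machine commits them.

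## 2. THE LANCZOS PHENOMENON: DESCRIPTION OF THE MODEL

We write $(x,y)=x^Ty$, without conjugation. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\varepsilon$ is smaller than an absolute constant. Put $K=\lfloor c_0/\varepsilon\rfloor$, where $c_0$ is a small constant.

DEFINITION 2.1. An *$\varepsilon$-run* is an infinite sequence satisfying (1.1), with $\beta_j>0$, such that for $j\le K+1$

$$\|f^j\|\le\varepsilon,\qquad \bigl|\|v^j\|^2-1\bigr|\le\varepsilon,\qquad \beta_j|(v^j,v^{j+1})|\le\varepsilon. \tag{2.1}$$

A random $\varepsilon$-run with fixed $A$ and $v^1$ is *unbiased* if, for some filtration, $\alpha_j,\beta_j,v^{j+1}$ are $\mathcal F_j$-measurable and $\|E(f^j\mid\mathcal F_{j-1})\|\le\varepsilon^2$ for $j\le K$.

COMMENT. The bounds (2.1) are those of Paige [11]. Barring underflow and overflow, they hold with $\varepsilon$ a modest multiple of $(N+n_A\|\,|A|\,\|)u$, where $u$ is the unit roundoff and $n_A$ bounds the number of nonzeros in a row. Stochastic rounding [3] gives an unbiased run, because $f^j$ is a sum of elementary rounding errors, each multiplied by a factor known before that rounding. Independence is not required.

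A breakdown $\beta_n=0$ is a limiting case. Continue with a fixed eigenpair of $A$ and with $\beta_j=t$ for $j\ge n$, and let $t\to0$. Our results then hold with $T_k=T_n$ for $k>n$.

We shall use the bounds

$$|\alpha_j|\le2,\quad \beta_j\le2\quad(j\le K),\qquad \|T_K\|\le6. \tag{2.2}$$

The first follows on multiplying (1.1) by $v^j$. Multiplication by $\beta_jv^{j+1}-\beta_{j-1}v^{j-1}$ shows that $\beta_j(v^{j+1},Av^j)-\beta_j^2$, counted as zero before the first step, changes by at most $C\varepsilon(1+B^2)$ per step, where $B=\max_{j\le K}\beta_j$. Hence $B^2\le(1+\varepsilon)B+Cc_0(1+B^2)$, which gives $B\le2$.

For $\lambda\in\Lambda$, let $\varphi_\lambda$ be the norm of the projection of $v^1$ onto the eigenspace of $\lambda$. Let $\mu$ be the measure with mass $\varphi_\lambda^2$ at $\lambda$, and let $\mu_k$ be the corresponding measure of the pair $(T_k,e_1)$.

DEFINITION 2.2. A *model measure* of the run is a probability measure $\nu$ with the same moments of degree at most $2K-1$ as $\mu_K$.

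Each $\mu_k$ with $k\ge K$ is a model measure. By Favard's theorem [1], there is also a model measure for which the exact Lanczos process produces all the computed $T_k$, $k=1,2,\dots$.

We treat two cases together. Case G is a general $\varepsilon$-run. Case U is an unbiased run, with a prescribed failure probability $\delta\in(0,1)$. With a large constant $C_0$, we define:

| | $\ell$ | $\theta(\eta)$ | $\eta_0$ |
|---|---|---|---|
| Case G | $\ln(1/\varepsilon)$ | $\varepsilon\eta^{-3/2}$ | $C_0\varepsilon^{2/3}$ |
| Case U | $\ln(1/(\varepsilon\delta))$ | $\varepsilon\ell^{1/2}\eta^{-1}$ | $C_0\varepsilon\ell$ |

We put $\eta_1=\eta_0\ell^3$ and assume $\eta_0\le1/2$. In both cases $\theta(\eta)\le\eta_0/(C_0\eta)$ for $\eta\ge\eta_0$. For any finite measure $\nu$ we write $m_\nu(z)=\int(t-z)^{-1}d\nu(t)$.

## 3. THE LANCZOS PHENOMENON: RESULTS AND PROOFS

The results can be arranged in three points.

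(1) Every model measure is close to $\mu$ at all scales above $\eta_0$.

(2) Every eigenvalue with $\varphi_\lambda>0$ is found to within $2\eta_0/\varphi_\lambda$ and is never lost again. At the price of a logarithmic factor in accuracy, this happens within the usual Chebyshev number of steps.

(3) In case G the scale $\varepsilon^{2/3}$ cannot be reduced, even for very small matrices.

### Point (1)

THEOREM 3.1. *In case G always, and in case U with probability at least $1-\delta$, every model measure $\nu$ has the following properties.*

(a) *For $z=x+i\eta$ with $|x|\le10$ and $\eta_0\le\eta\le1$,*

$$|m_\nu(z)-m_\mu(z)|\le C\theta(\eta)\operatorname{Im}m_\mu(z)\le\tfrac12\operatorname{Im}m_\mu(z).$$

(b) *If a real function $f$ satisfies $|f|\le1$ and has Lipschitz constant at most one, then $|\int f\,d\nu-\int f\,d\mu|$ is at most $C\varepsilon^{2/3}$ in case G and $C\varepsilon\ell^{3/2}$ in case U.*

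(c) *For $0<\Delta\le1$,*

$$\nu\{t:\operatorname{dist}(t,\Lambda)\ge\Delta\}\le C(\eta_1/\Delta)^4 .$$

The proof uses a bilinear form which is conserved by locally orthogonal recurrences. Its imaginary part controls the very vectors that multiply the rounding errors, so the estimates close without any global orthogonality. We need some notation and three lemmas.

Fix $z=x+i\eta$ with $\eta>0$, and put $\beta_0=1$. A *solution* is a sequence $p=(p_j)_{j\ge0}$ with

$$\beta_{j-1}p_{j-1}+\alpha_jp_j+\beta_jp_{j+1}=zp_j,\qquad j\ge1 .$$

The Wronskian $W(p,q)=\beta_j(p_jq_{j+1}-p_{j+1}q_j)$ of two solutions does not depend on $j$. The quantity $\Phi_j(p)=\beta_j\operatorname{Im}(p_{j+1}\bar p_j)$ satisfies

$$\Phi_j(p)-\Phi_{j-1}(p)=\eta|p_j|^2. \tag{3.1}$$

Let $P$ and $Q$ be the solutions with $(P_0,P_1)=(0,1)$ and $(Q_0,Q_1)=(-1,0)$. For $y=Q+mP$ we have $W(P,y)=1$, and we put

$$a_j^2=\sum_{i=1}^j|P_i|^2=\frac{\Phi_j(P)}\eta,\qquad b_j^2=\frac{\operatorname{Im}m}\eta-\sum_{i=1}^j|y_i|^2=-\frac{\Phi_j(y)}\eta .$$

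We recall some classical facts [1, Chapter 1]. The values of $m$ for which $b_j^2\ge0$ form the *Weyl disk* $D_j$, of diameter $1/(\eta a_j^2)$. As polynomials in the spectral parameter, $P_1,\dots,P_K$ are orthonormal in $L^2(\nu)$. For $m=m_\nu(z)$ and $j\le K$,

$$\int\frac{P_j(t)}{t-z}\,d\nu=y_j,\qquad \int\frac{P_j(t)^2}{t-z}\,d\nu=P_jy_j . \tag{3.2}$$

In that case $b_j$ is the distance in $L^2(\nu)$ from $(t-z)^{-1}$ to the polynomials of degree less than $j$. In particular $m_\nu(z)\in D_j$.

For every $m\in D_j$ we have

$$a_jb_{j-1}\le2/\eta. \tag{3.3}$$

Indeed, if $y_j=0$ then $b_{j-1}=b_j=0$. Otherwise, taking the imaginary part of $W(P,y)/(P_jy_j)$ gives

$$1\ge\eta\bigl(|P_j|b_j^2/|y_j|+|y_j|a_j^2/|P_j|\bigr).$$

Thus $2\eta a_jb_j\le1$ and $\eta a_j|y_j|\le1$, which imply (3.3).

LEMMA 3.1. *Let $|x|\le10$ and $\eta_0\le\eta\le2$. There is a constant $H\ge1$ such that*

$$\ln\bigl(a_j(w)/\varepsilon\bigr)\le H\ln\bigl(a_j(w')/\varepsilon\bigr),\qquad 1\le j\le K,$$

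*for all $w,w'$ in the rectangle $|\operatorname{Re}w-x|\le\eta$, $\eta/2\le\operatorname{Im}w\le2\eta$. With $C_1=12H^2+1$, we also have $a_K(z)>\varepsilon^{-C_1}$.*

*Proof.* On a larger rectangle with $\operatorname{Im}w\ge\eta/4$, the polynomial $h=\beta_jP_{j+1}+iP_j$ satisfies

$$2(\operatorname{Im}w)a_j^2\le|h|^2\le Ca_j^2 .$$

Hence $\ln(|h|/\varepsilon)$ is positive, harmonic, and comparable with $\ln(a_j/\varepsilon)$. Harnack's inequality gives the first assertion.

Next, $\eta a_j^2\le2|P_jP_{j+1}|\le a_{j+1}^2-a_{j-1}^2$, so $a_{j+1}^2\ge(1+\eta)a_{j-1}^2$. Since $a_1=1$ and $\eta K\ge cC_0\ln(1/\varepsilon)$, the second assertion holds for large $C_0$. ∎

Let $R=(A-zI)^{-1}$. For solutions $p,q$ define

$$\xi_j(p)=\beta_j(p_jv^{j+1}-p_{j+1}v^j),\qquad X_j(p)=R\,\xi_j(p),$$

$$I_j(p,q)=\bigl(\xi_j(p),R\,\xi_j(q)\bigr)+\tfrac12\beta_j(p_jq_{j+1}+p_{j+1}q_j).$$

For $y=Q+mP$, the initial values are

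$$I_0(P,P)=0,\qquad I_0(P,y)=-\tfrac12,\qquad I_0(y,y)=m_\mu(z)-m. \tag{3.4}$$

We measure a solution on an interval of indices by

$$[p]_{i,j}=\Bigl(\sum_{s=i}^j|p_s|^2\Bigr)^{1/2}+\max_{i\le s\le j}\|X_{s-1}(p)\| .$$

LEMMA 3.2. *In case G always, and in case U with probability at least $1-\delta$,*

$$|I_j(p,q)-I_{i-1}(p,q)|\le C\eta\,\theta(\eta)\,[p]_{i,j}[q]_{i,j} \tag{3.5}$$

*simultaneously for all $z$ as in Lemma 3.1, all solutions $p,q$, and all $1\le i\le j\le K$ with $a_{j-1}\le\varepsilon^{-C_1}$.*

*Proof.* The two recurrences give

$$\xi_s(p)-\xi_{s-1}(p)=p_s\bigl((A-zI)v^s-f^s\bigr).$$

The increment of $(\xi_s(p),R\xi_s(q))$ is therefore

$$\tfrac12p_s\bigl(v^s-Rf^s,\ \xi_s(q)+\xi_{s-1}(q)\bigr)$$

plus the same expression with $p$ and $q$ interchanged. Put $q_s^-=\beta_{s-1}q_{s-1}-\beta_sq_{s+1}$. By (2.1),

$$\bigl(v^s,\xi_s(q)+\xi_{s-1}(q)\bigr)=q_s^-+O\bigl(\varepsilon|q_s^-|+\varepsilon|q_s|\bigr).$$

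The terms $\frac12(p_sq_s^-+q_sp_s^-)$ cancel the increment of the second term of $I_s$. Since $\|Rf^s\|\le1$, we obtain

$$I_s(p,q)-I_{s-1}(p,q)=-p_s\bigl(f^s,X_{s-1}(q)\bigr)-q_s\bigl(f^s,X_{s-1}(p)\bigr)+r_s,$$

where $|r_s|\le C\varepsilon(|p_sq_s|+|p_sq_s^-|+|q_sp_s^-|)$.

Multiplying $\xi_{i-1}(q)$ by $v^i$ shows that

$$\beta_{i-1}|q_{i-1}|+|q_i|\le C[q]_{i,j}. \tag{3.6}$$

Also $q_s^-=2\beta_{s-1}q_{s-1}-(z-\alpha_s)q_s$. The Cauchy–Schwarz inequality now gives $\sum_{s=i}^j|r_s|\le C\varepsilon[p]_{i,j}[q]_{i,j}$. By symmetry it remains to estimate

$$S=\sum_{s=i}^jp_s\bigl(f^s,X_{s-1}(q)\bigr).$$

*Case G.* Let $\sigma_r$ be the sum of $|p_s|^2$ over $i+r\le s\le j-r$. Summing (3.1) and using (2.2), we get $\eta\sigma_{r+1}\le2(\sigma_r-\sigma_{r+2})$. Hence $\sigma_{r+2}\le\sigma_r/(1+\eta/2)$. Applying Cauchy–Schwarz to blocks of length $\lceil1/\eta\rceil$, counted from the two ends, gives

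$$\sum_{s=i}^j|p_s|\le C\eta^{-1/2}\sigma_0^{1/2}.$$

This proves (3.5).

*Case U.* The term $s=j$ is at most $\varepsilon[p]_{i,j}[q]_{i,j}$. We omit it and suppose $i<j$. Normalize the initial vectors $(p_0,p_1)$ and $(q_0,q_1)$ to unit length.

By Lemma 3.1, $a_{j-1}\le\varepsilon^{-C}$ throughout the disk $|w-z|\le\eta/2$. A bound of the same form holds for $Q=y-m_{\mu_K}P$, by (3.2). Thus $p_s$ and $X_{s-1}(q)$ are bounded by $\varepsilon^{-C}$ for $s<j$. By Cauchy's formula, so are their derivatives with respect to the spectral parameter near $z$. Evaluating $p_0=W(p,P)$ and $p_1=W(p,Q)$ at index $i-1$, we also find from (3.6) that $[p]_{i,j}\ge\varepsilon^C$, and likewise for $q$.

It therefore suffices to treat $z$ and the two initial vectors in fixed nets of mesh $\varepsilon^{C_2}$, with $C_2$ a large constant. Additive errors of this order are harmless.

Fix such net points and fix $i$. The number $w_s=|p_s|\,\|X_{s-1}(q)\|$ is $\mathcal F_{s-1}$-measurable. The conditional means of the terms of $S$ contribute at most $\varepsilon^2K^{1/2}(\sum w_s^2)^{1/2}$. The centered terms $\zeta_s$ satisfy $|\zeta_s|\le2\varepsilon w_s$. By Hoeffding's lemma, for each real $\kappa$,

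$$\exp\Bigl(\kappa\sum\operatorname{Re}\zeta_s-2\kappa^2\varepsilon^2\sum w_s^2\Bigr)$$

is a supermartingale, and the same holds for the imaginary parts. By the maximal inequality, the probability that some partial sum has both

$$\sum w_s^2\le\rho^2\qquad\text{and}\qquad\Bigl|\sum\zeta_s\Bigr|>C_3\varepsilon\rho\,\ell^{1/2}$$

is at most $4\exp(-cC_3^2\ell)$.

Take a union over the nets, over $i$, and over dyadic $\rho\in[\varepsilon^{C_2},\varepsilon^{-C_2}]$. There are at most $\varepsilon^{-C}$ choices, so the total probability is at most $\delta$ for large $C_3$. Since $(\sum w_s^2)^{1/2}\le[p]_{i,j}[q]_{i,j}$, this proves (3.5). ∎

From now on we assume that (3.5) holds. The rest of the argument is deterministic.

LEMMA 3.3. *Let $z$ be as in Lemma 3.1, let $1\le n<K$, and suppose $a_n\le\varepsilon^{-C_1}$. Put*

$$\theta=\theta(\eta),\qquad L=\ln\bigl(3+a_n(\eta\operatorname{Im}m_\nu(z))^{1/2}\bigr).$$

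*If $\theta L$ is smaller than a suitable constant, then there is $m^*\in D_{n+1}$ such that, with $y=Q+m^*P$,*

$$|m_\mu(z)-m^*|\le C\theta\operatorname{Im}m^*, \tag{3.7}$$

$$\sum_{j=1}^n\bigl|(v^j,Rv^j)-P_jy_j\bigr|\le C\theta L^2/\eta. \tag{3.8}$$

*Proof.* We first choose $m^*$. For the solution with $p_{n+1}=1$ and $p_{n+2}=t$, the value $I_{n+1}(p,p)$ is a quadratic polynomial in $t$. Its imaginary part is nonnegative for real $t$, and its leading coefficient has positive imaginary part. After adding $i\kappa(1+t^2)$ with $\kappa>0$, it has no real zero, and its zeros tend to $\pm i$ as $\kappa\to\infty$. So one zero lies in the lower half plane for every $\kappa>0$.

Letting $\kappa\to0$, we obtain a solution $y$ with

$$I_{n+1}(y,y)=0,\qquad \Phi_{n+1}(y)\le0,\qquad y_{n+1}\ne0 .$$

It is not a multiple of $P$, so it can be scaled to $y=Q+m^*P$ with $m^*\in D_{n+1}$. For this solution $b_j>0$ when $j\le n$.

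Divide $1,\dots,n$ into blocks on which $\lfloor\log_2a_j\rfloor$ is constant. Since $|m^*-m_\nu(z)|\le1/(\eta a_n^2)$, we have $\ln(2+\eta a_nb_0)\le L$. Summing over the first indices $i$ of the blocks and using (3.3), we get

$$\sum_ia_ib_{i-1}\le\sum_i\min(2/\eta,\,a_ib_0)\le CL/\eta. \tag{3.9}$$

Let $M\ge1$ be the least number such that

$$\|X_j(P)\|\le Ma_j,\qquad \|X_j(y)\|\le Mb_j\qquad(0\le j\le n).$$

It is finite. Apply (3.5) to $(P,P)$ on $[1,j]$, to $(y,y)$ on $[j+1,n+1]$, and to $(P,y)$ block by block. With (3.4) and (3.9) this gives, for $j\le n$,

$$\begin{aligned}|I_j(P,P)|&\le C\eta\theta M^2a_j^2,\\ |I_j(y,y)|&\le C\eta\theta M^2b_j^2,\\ |I_j(P,y)+\tfrac12|&\le C\theta LM^2 .\end{aligned} \tag{3.10}$$

Now fix $j$, and let $\tilde p$ denote the solution with values $\bar p_j,\bar p_{j+1}$ at the indices $j,j+1$. Then $\xi_j(\tilde p)$ is the complex conjugate of $\xi_j(p)$, and therefore

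$$\eta\|X_j(p)\|^2=\operatorname{Im}I_j(\tilde p,p). \tag{3.11}$$

Put $\omega=W(\tilde P,y)$. Computing Wronskians gives

$$\tilde P=\omega P-2i\eta a_j^2\,y,\qquad \tilde y=-2i\eta b_j^2\,P+\bar\omega y .$$

Since $1=W(\tilde P,\tilde y)=|\omega|^2+4\eta^2a_j^2b_j^2$, we have $|\omega|\le1$. Substituting into (3.11) and using (3.10), we find

$$\|X_j(P)\|^2\le(1+C\theta LM^2)a_j^2,\qquad \|X_j(y)\|^2\le(1+C\theta LM^2)b_j^2 .$$

Thus $M^2\le1+C\theta LM^2$, and $M\le2$ if $\theta L$ is small. The second line of (3.10) at $j=0$ is now (3.7).

Finally, the solution $r=y_jP-P_jy$ has $r_j=0$ and $\xi_j(r)=v^j$. Hence $(v^j,Rv^j)=I_j(r,r)$, and (3.10) gives

$$|(v^j,Rv^j)-P_jy_j|\le C\eta\theta\bigl(|y_j|^2a_j^2+|P_j|^2b_j^2\bigr)+C\theta L|P_jy_j| .$$

By (3.3), the sum of the right side over a block starting at $i$ is at most $C\theta L\,a_ib_{i-1}$. Now (3.8) follows from (3.9). ∎

*Proof of Theorem 3.1.* (a): The second moment of $\nu$ is bounded, so $\operatorname{Im}m_\nu\ge c\eta$. Let $n$ be the last index with

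$$a_n(\eta\operatorname{Im}m_\nu)^{1/2}\le1/\theta .$$

Then $n\ge1$ and $a_n\le C/\varepsilon$, so $n<K$ by Lemma 3.1. Moreover $\theta L\le\theta\ln(3+1/\theta)$ is small, because $\theta\le1/C_0$. Thus (3.7) holds. Both $m_\nu$ and $m^*$ lie in $D_{n+1}$, whence

$$|m_\nu-m^*|\le1/(\eta a_{n+1}^2)\le\theta^2\operatorname{Im}m_\nu .$$

The three imaginary parts are therefore comparable, and the first inequality in (a) follows. Its constant does not depend on $C_0$, so the second holds for large $C_0$.

(b): Suppose first that $f$ is supported in $[-2,2]$. Let $f_s$ be its convolution with a smooth averaging kernel of width $s$. Let $\chi$ be a smooth cutoff equal to one on $[0,1/2]$ and zero beyond $1$. For $\eta\ge0$ put

$$F(x+i\eta)=\chi(\eta)\bigl[f_{\max(\eta,\eta_0)}(x)+i\min(\eta,\eta_0)f'_{\eta_0}(x)\bigr].$$

Then $|\bar\partial F|\le C$, and the Cauchy–Pompeiu formula gives

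$$\int f_{\eta_0}\,d(\nu-\mu)=\frac2\pi\operatorname{Re}\iint_{\eta>0}\bar\partial F\,(m_\nu-m_\mu)\,dx\,d\eta .$$

For $\eta<\eta_0$, the function $\bar\partial F=\frac i2\eta f''_{\eta_0}$ is purely imaginary, so only $\operatorname{Im}m_\nu$ and $\operatorname{Im}m_\mu$ enter. Their integrals over $x$ are bounded. For $\eta\ge\eta_0$ we use (a). Since $|f-f_{\eta_0}|\le\eta_0$,

$$\Bigl|\int f\,d(\nu-\mu)\Bigr|\le C\eta_0+C\int_{\eta_0}^1\theta(\eta)\,d\eta,$$

which is the asserted bound.

For general $f$, take a Lipschitz cutoff $0\le\psi\le1$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Apply the result to $f\psi$ and $\psi$, and use

$$\Bigl|\int f(1-\psi)\,d\nu\Bigr|\le\varepsilon+\Bigl|\int\psi\,d(\nu-\mu)\Bigr| .$$

(c): We may assume $\eta_1\le\Delta\le1$ and estimate the mass at distance at least $2\Delta$. Put $\eta=(\eta_0\ell\Delta^2)^{1/3}$, so that $\eta_0\ell\le\eta\le\Delta$. Take $x$ with $|x|\le10$ and $\operatorname{dist}(x,\Lambda)\ge\Delta$, and let $z=x+i\eta$.

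Let $n$ be the last index with $a_n(z)\le\varepsilon^{-11H}$. By Lemma 3.1, $n<K$, and throughout its rectangle

$$a_n(w)\le\varepsilon^{1-C_1},\qquad a_{n+1}(w)\ge\varepsilon^{-10}. \tag{3.12}$$

Let $\sigma$ be the sum of the spectral measures of $(A,v^j)$ for $j\le n$, and let $d\sigma'=\sum_{j\le n}P_j(t)^2d\nu$.

For each of $w=x+i\eta$ and $w=x+2i\eta$, apply Lemma 3.3 with the last index $n'$ for which $a_{n'}(w)\le\varepsilon^{-C_1}$. Here $n\le n'<K$, $L\le C\ell$, and $\theta\le1/(C_0\ell)$. By (3.12), $|m_\nu-m^*|\,a_n^2\le\varepsilon^2/\eta$. Hence (3.2) and (3.8) give

$$|m_{\sigma'}(w)-m_\sigma(w)|\le C\theta(\eta)\ell^2/\eta . \tag{3.13}$$

Put

$$g(t)=\frac{\eta^2}{(t-x)^2+\eta^2}.$$

By (3.8) and (3.9), $\int g\,d\sigma\le C\ell$. The function $g(t)-\eta^2/((t-x)^2+4\eta^2)$ lies between $\frac34g^2$ and $3g^2$, and its integrals are determined by the transforms in (3.13). Since $g\le(\eta/\Delta)^2$ on the support of $\sigma$, we obtain

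$$\tau:=\int g^2d\sigma'\le C\ell(\eta/\Delta)^2+C\theta(\eta)\ell^2\le C(\eta_1/\Delta)^{2/3}.$$

In the rest of the proof, norms are in $L^2(\nu)$. A polynomial $r$ of degree less than $n$ satisfies $|r(t)|^2\le\|r\|^2\sum_{j\le n}P_j(t)^2$. Hence

$$\|gr\|\le\tau^{1/2}\|r\| .$$

By (3.3) and (3.12), the function $\eta/(t-w)$ is within $C\varepsilon^{10}$ of these polynomials whenever $|w-z|\le\eta/2$. By Cauchy's formula and partial fractions, the same is true of $g,g^2,\dots,g^6$. Consequently

$$\|g^{l+1}\|\le\tau^{1/2}\|g^l\|+C\varepsilon^{10},\qquad l=1,\dots,6,$$

and so

$$\nu[x-\eta,x+\eta]\le C\|g^7\|^2\le C\tau^6\int g\,d\nu+C\varepsilon^{20}.$$

Integrate over all admissible $x$ and divide by $\eta$. Since $\int g\,dx=\pi\eta$, we get

$$\nu\{t:|t|\le9,\ \operatorname{dist}(t,\Lambda)\ge2\Delta\}\le C(\eta_1/\Delta)^4+C\varepsilon^{19}.$$

By (2.2) and Markov's inequality, the mass outside $[-9,9]$ is at most $(2/3)^{2K-2}$. This proves (c). ∎

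COMMENT. For $k<K$, the measures $\mu_k$ and $\mu_K$ lie in $[-6,6]$ and share their moments of degree less than $2k$. Jackson's theorem and (b) therefore give, for $f$ as in (b) and for *every* $k$,

$$|(e_1,f(T_k)e_1)-(v^1,f(A)v^1)|\le C(k^{-1}+\varepsilon^{2/3}).$$

In case U, with probability at least $1-\delta$, the last term can be replaced by $\varepsilon\ell^{3/2}$.

### Point (2)

We can now answer the question with which [15] ends.

THEOREM 3.2. *In case G always, and in case U with probability at least $1-\delta$, the following holds for all $\lambda\in\Lambda$ with $\varphi=\varphi_\lambda>0$.*

(a) *For every $k\ge K$, the matrix $T_k$ has Ritz values within $2\eta_0/\varphi$ of $\lambda$. Their total weight in $\mu_k$ is at least $\varphi^2/4$.*

(b) *Let $d=\eta_1/\varphi$, and suppose that the other distinct eigenvalues of $A$ are at distance at least $\gamma\in[0,1]$ from $\lambda$. Then $T_k$ has a Ritz value within $Cd$ of $\lambda$ for every*

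$$k\ge\frac{C\ln(1/\varepsilon)}{\max(\gamma,d)} .$$

*Proof.* (a): Let $g(t)=\eta_0^2/((t-\lambda)^2+\eta_0^2)$. Theorem 3.1(a) at $z=\lambda+i\eta_0$ gives

$$\int g\,d\mu_k\ge\tfrac12\int g\,d\mu\ge\varphi^2/2 .$$

We have $g\le1$ everywhere, and $g\le\varphi^2/4$ for $|t-\lambda|\ge2\eta_0/\varphi$. The assertion follows.

(b): We may assume $d\le1$, since $\|(T_k-\lambda I)e_1\|\le5$. Put $\gamma'=\max(\gamma,d)$ and

$$q(t)=\frac{\mathcal C_r\bigl(1+\gamma'^2/98-2(t-\lambda)^2/49\bigr)}{\mathcal C_r(1+\gamma'^2/98)},\qquad r=\Bigl\lceil\frac{C\ln(1/\varepsilon)}{\gamma'}\Bigr\rceil,$$

where $\mathcal C_r$ is the Chebyshev polynomial. Then $q(\lambda)=1$. On $|t-\lambda|\le7$ we have $|q|\le1$, and on the part where $|t-\lambda|\ge\gamma'/2$ we have $|q|\le\varepsilon$.

By Bernstein's inequality, $q\ge1/2$ for $|t-\lambda|\le c/r$. Since $c/r\ge2\eta_0/\varphi$, part (a) gives

$$\int q^2d\mu_K\ge\varphi^2/16 .$$

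Consider now $\int(t-\lambda)^2q^2d\mu_K$. The region $|t-\lambda|\ge\gamma'/2$ contributes at most $49\varepsilon^2$. If $\gamma'=d$, the remaining region contributes at most $d^2\int q^2d\mu_K$. If $\gamma'=\gamma$, then $|t-\lambda|=\operatorname{dist}(t,\Lambda)$ in that region, and it contributes at most $C\eta_1^2$ by Theorem 3.1(c). In both cases

$$\int(t-\lambda)^2q^2d\mu_K\le Cd^2\int q^2d\mu_K .$$

We have $2r+2\le K$. For $k\ge2r+2$, neither integral changes when $\mu_K$ is replaced by $\mu_k$. Hence the support of $\mu_k$ contains a point within $Cd$ of $\lambda$. ∎

### Point (3)

One might expect a better analysis to give accuracy $p(N)\varepsilon$ in case G, with $p$ a polynomial, at least when $\varphi$ is not small. This is false.

THEOREM 3.3. *For every sufficiently small $\varepsilon$ there are a symmetric matrix $A$ of order $N\le C\ln^3(1/\varepsilon)$, with $\|A\|=1$, and an $\varepsilon$-run satisfying (2.1) for all $j$, with the following property. Zero is an eigenvalue of $A$ with $\varphi_0\ge c$, but every Ritz value at every step has modulus at least $c\varepsilon^{2/3}$.*

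Let $d>0$ be small and put $L=\ln(1/d)$. Let $\rho=C_4L^2$ with a large constant $C_4$, and define $t_1$ by $d\sinh t_1=1$. We use the symmetric set

$$E=\{d\sinh t:\ t\text{ real},\ |t|\le t_1+1,\ |\sin\rho t|\le d^2\}\subset[-3,3].$$

It consists of at most $CL^3$ intervals, each of length at most $Cd^2$.

LEMMA 3.4. *Every complex polynomial $p$ of degree at most $1/d$ satisfies*

$$|p(id)|\le C\max_{x\in E}\frac{d\,|p(x)|}{|x-id|}.$$

*Proof.* Normalize the maximum to one and put $U=\ln^+|p|$. On $E$ we have $U(d\sinh t)\le\ln\cosh t\le|t|$. Let $B\ge0$ be the least number such that

$$U(x)\le2+\ln(1+|x|/d)+B(1+|x|/d)\qquad(-1\le x\le1).$$

Chebyshev's bound for growth outside $[-1,1]$ gives, for all real $x$,

$$U(x)\le2+B+\ln(1+|x|/d)+\frac Bd\min(|x|,1)+\frac1d\ln(1+x^2).$$

In each half plane, $U$ is at most the Poisson integral of its boundary values. The Poisson integrals at $z$ of $\ln(1+|x|/d)$, $\min(|x|,1)$, and $\ln(1+x^2)$ are at most $1+|z|/d$, $CL(|z|+d)$, and $2|z|$, respectively. Hence

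$$U(z)\le C(1+BL)(1+|z|/d). \tag{3.14}$$

Let $G(t)=\ln|s+\sqrt{s^2-1}|\ge0$, where $s=d^{-2}\sin\rho t$. This function is continuous, and it is harmonic except on the real set $|\sin\rho t|\le d^2$, where it vanishes. On the real axis $G\le3L$. Everywhere $G\ge\rho|\operatorname{Im}t|$, since equality would hold without the dilation $d^{-2}$.

Fix a real $t_0$ with $|t_0|\le t_1$, and put $x_0=d\sinh t_0$. The function

$$2G(t)/\rho+\operatorname{Re}\bigl((t-t_0)^2\bigr)$$

is nonnegative on the real axis. It is at least one on the boundary of the square $|\operatorname{Re}t-t_0|\le1$, $|\operatorname{Im}t|\le1$, and it is at most $6L/\rho$ at $t_0$. Apply the maximum principle to $U(d\sinh t)$ in this square, with the zero set of $G$ removed. By (3.14),

$$U(x_0)\le|t_0|+1+C(1+BL)(1+|x_0|/d)\,L/\rho .$$

Since $|t_0|+1\le2+\ln(1+|x_0|/d)$, this shows that $B\le C(1+BL)L/\rho$. For large $C_4$ it follows that $BL\le1$. Now (3.14) at $z=id$ completes the proof. ∎

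*Proof of Theorem 3.3.* We construct a tridiagonal matrix, then a matrix with nearly the same columns and a zero eigenvalue, and finally reduce the order.

*The tridiagonal matrix.* Let $n=\lfloor1/d\rfloor$. Apply Lemma 3.4 to $p=1-(x-id)q$. It shows that the uniform distance on $E$ from $(x-id)^{-1}$ to the polynomials $q$ of degree less than $n$ is at least $c/d$.

The error of a best uniform approximation is orthogonal to the approximating space with respect to some probability measure on finitely many of its extremal points [14]. For that measure the $L^2$ distance is also at least $c/d$. Averaging the measure with its reflection preserves this bound up to a factor $\sqrt2$.

Let $J$ be the Jacobi matrix of the resulting symmetric measure. Its order exceeds $n$, its diagonal is zero, and its spectrum lies in $E$. The vector $y=(J-idI)^{-1}e_1$ satisfies $\sum_{j>n}|y_j|^2\ge c/d^2$. By (3.1),

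$$3|y_jy_{j+1}|\ge d\sum_{s>j}|y_s|^2\ge c/d\qquad(j\le n).$$

Hence there is a set $\mathcal I\subset\{1,\dots,n+1\}$ of at least $n/4$ indices, all of the same parity, on which $|y_j|\ge cd^{-1/2}$.

Let $S=\operatorname{diag}(1,-1,1,\dots)$ and $T=J+dS$. Since $J$ and $S$ anticommute, the leading sections satisfy

$$T_k^2=J_k^2+d^2I. \tag{3.15}$$

Thus none of them has an eigenvalue in $(-d,d)$.

*The hidden eigenvalue.* The vector $h=(J^2+d^2I)^{-1}e_1$ is supported on the odd indices. We have $T^{-1}e_1=Jh+dh$ and $y=Jh+idh$, so the entries of these two vectors have equal moduli.

Let $w_j$ be the sign of $(T^{-1}e_1)_j$ for $j\in\mathcal I$, and zero otherwise. For $u=T^{-1}w$ we obtain

$$\|w\|\le Cd^{-1/2},\qquad \|u\|\le Cd^{-3/2},\qquad u_1=\sum_{j\in\mathcal I}|y_j|\ge cd^{-3/2}.$$

Since $w$ is supported on one parity class,

$$|(u,w)|=d\,\bigl(w,(J^2+d^2I)^{-1}w\bigr)=d\|u\|^2\ge cd^{-2}.$$

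The symmetric matrix $B=T-ww^T/(u,w)$ therefore satisfies

$$Bu=0,\qquad u_1\ge c\|u\|,\qquad \|B\|\le4,\qquad \|(B-T)e_j\|\le Cd^{3/2}\ \text{ for all }j .$$

*Reduction of the order.* By (3.15), the spectrum of $T$ is covered by at most $CL^3$ intervals of length at most $Cd^2$. By interlacing, each component of the complement of their union contains at most one eigenvalue of $B$. So the eigenvalues of $B$ can be divided into at most $CL^3$ groups of diameter at most $Cd^2$.

Let $\Pi_l$ be the spectral projectors of these groups. Choose a member $\lambda_l$ of each group, taking zero in the group that contains it. Then

$$\sum_l\|\lambda_l\Pi_le_j-\Pi_lTe_j\|^2\le Cd^3. \tag{3.16}$$

For fixed $l$, the term in (3.16) depends on the vectors $\Pi_le_{j-1},\Pi_le_j,\Pi_le_{j+1}$ only through their Gram matrix. We can choose vectors $v^j_l\in\mathbb R^3$ whose consecutive triples have the same Gram matrices. Indeed, once two vectors with the right Gram matrix are placed in $\mathbb R^3$, the third can always be added.

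Put

$$A=\bigoplus_l\lambda_lI_3,\qquad v^j=\bigoplus_lv^j_l .$$

Then $\|v^j\|=1$ and $(v^j,v^{j+1})=0$. The recurrence (1.1) holds with the coefficients of $T$ and with $\|f^j\|\le Cd^{3/2}$. Also $\varphi_0\ge u_1/\|u\|\ge c$.

This run ends with a zero coefficient $\beta$. To make it infinite, adjoin a coordinate with eigenvalue $4$, and continue with its unit vector, with $\alpha_j=4$ and $\beta_j=d^2$. The new local errors are $O(d^2)$, and all Ritz values keep modulus at least $d-2d^2$. Finally, divide the matrix and the coefficients by $4$, and take $d$ to be a small multiple of $\varepsilon^{2/3}$. ∎

COMMENT. The test function $\max(c\varepsilon^{2/3}-|t|,0)$ shows that Theorem 3.1(b) is also sharp in case G. Up to its breakdown, the constructed run is the ordinary Lanczos algorithm with errors only in the products $Av^j$.

## 4. CONCLUDING REMARKS

For an eigenvalue whose component in $v^1$ is bounded below by a sufficiently small fixed constant, the worst case accuracy of the Lanczos phenomenon under (2.1) is of order $\varepsilon^{2/3}$. Thus these bounds alone cannot yield the phenomenon at working accuracy. Unbiasedness is enough to restore it with high probability, up to a logarithmic factor.

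Some of the ideas used above come from other work. That the quadrature identities of the conjugate gradient method rest only on local orthogonality was shown by Strakoš and Tichý [16]. The form $I_j$ is modeled on the Lax matrices of discrete integrable systems of Neumann type; cf. [9]. The proof of Theorem 3.1(b) is the usual Helffer–Sjöstrand argument. Musco, Musco, and Sidford [10] used tiny intervals on geometrically growing scales to obtain polynomial lower bounds, and Lemma 3.4 follows their idea with a different proof.

Several limitations remain. The parameter $\varepsilon$ contains the usual dependence on $N$ of the errors of one step. Rounding to nearest is covered by case G, but we have not shown that it behaves as in case U. For well separated eigenvalues, the earlier results cited in Section 1 give better accuracy than our bounds for case G. We have not optimized the powers of $\ell$, and we say nothing about multiplicities or about eigenvalues absent from the initial vector.

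## REFERENCES

1 N. I. Akhiezer, *The Classical Moment Problem and Some Related Questions in Analysis*, Oliver & Boyd, Edinburgh, 1965.

2 T. Chen, A simple stability analysis of the Lanczos algorithm in finite precision arithmetic, arXiv:2608.21268, 2026.

3 M. P. Connolly, N. J. Higham, and T. Mary, Stochastic rounding and its probabilistic backward error analysis, *SIAM J. Sci. Comput.* 43:A566–A585 (2021).

4 J. Cullum and R. A. Willoughby, The Lanczos phenomenon—an interpretation based upon conjugate gradient optimization, *Linear Algebra Appl.* 29:63–90 (1980).

5 V. L. Druskin and L. A. Knizhnerman, Error bounds in the simple Lanczos procedure for computing functions of symmetric matrices and eigenvalues, *Comput. Math. Math. Phys.* 31(7):20–30 (1991).

6 A. Greenbaum, Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences, *Linear Algebra Appl.* 113:7–63 (1989).

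7 L. A. Knizhnerman, The quality of approximations to a well-isolated eigenvalue, and the arrangement of "Ritz numbers" in a simple Lanczos process, *Comput. Math. Math. Phys.* 35:1175–1187 (1995).

8 L. A. Knizhnerman, The simple Lanczos procedure: Estimates of the error of the Gauss quadrature formula and their applications, *Comput. Math. Math. Phys.* 36:1481–1492 (1996).

9 J. Moser and A. P. Veselov, Discrete versions of some classical integrable systems and factorization of matrix polynomials, *Comm. Math. Phys.* 139:217–243 (1991).

10 C. Musco, C. Musco, and A. Sidford, Stability of the Lanczos method for matrix function approximation, in *Proceedings of the 29th ACM–SIAM Symposium on Discrete Algorithms*, 2018; arXiv:1708.07788.

11 C. C. Paige, Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix, *J. Inst. Math. Appl.* 18:341–349 (1976).

12 C. C. Paige, Accuracy and effectiveness of the Lanczos algorithm for the symmetric eigenproblem, *Linear Algebra Appl.* 34:235–258 (1980).

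13 C. C. Paige, Accuracy of the Lanczos process for the eigenproblem and solution of equations, *SIAM J. Matrix Anal. Appl.* 40:1371–1398 (2019).

14 T. J. Rivlin and H. S. Shapiro, A unified approach to certain problems of approximation and minimization, *J. Soc. Indust. Appl. Math.* 9:670–699 (1961).

15 Z. Strakoš, On the real convergence rate of the conjugate gradient method, *Linear Algebra Appl.* 154–156:535–549 (1991).

16 Z. Strakoš and P. Tichý, On error estimation in the conjugate gradient method and why it works in finite precision computations, *Electron. Trans. Numer. Anal.* 13:56–80 (2002).
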